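# The weak convergence of the empirical process with a random sample size at every point

Claude

*Autonomous unpublished manuscript*

**1. *Introduction.*** An experimenter who watches the data as they arrive can do more than decide when to stop. In an adaptive trial, a sequential search or a simulation which tunes its own proposals, the results so far also determine where to sample next. The observation $X_i$ then has a random conditional law $P_i$ given the past, and the centred empirical measure is replaced by $M=\sum_i(\delta_{X_i}-P_i)$. Suppose that $P_i$ has a density $p_i$ with respect to a fixed law $P$. Near the point $x$ the experiment has been as intensive as a sample from $P$ of size
$$N(x)=\sum_i p_i(x),$$
and we call this random function the *local sample size*. One would like to know which conditions on $N$ allow the limit theorems for fixed sample sizes to be retained.

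When independent observations from $P$ are ended by a stopping rule, $N$ does not depend on $x$. Following Anscombe's work on sums (2), Pyke (18) showed that it is then enough to have $N/t\to1$ in probability, even if $N$ is not a stopping time, and he asked for a version in weighted metrics. His theorem is now known for every Donsker class (see (10) and §3·5 of (22)). For independent observations on the line with different laws, tightness follows if the average distribution function (d.f.) converges to a continuous d.f. ((20), chapter 3).

Less is known when the $P_i$ are chosen adaptively. The theory for families of martingales developed by Levental (12), van de Geer (21) and Nishiyama (14) uses entropy conditions, which a Donsker class need not satisfy. (See also (4) and (15), and for diffusions the necessary and sufficient conditions in (23).) If the $P_i$ are unrestricted, bisection destroys even the Glivenko–Cantelli theorem, and a class of sets behaves well only when its Littlestone dimension is finite ((1), (13), (19)). Between these extremes, (8), (5) and (6) constrain each $p_i$ separately and compare the data with a larger independent sample. The unbounded factors lost in that comparison prevent its use for weak convergence.

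In this paper we find the conditions on $N$ which are needed, for a sample of size about $t$, in the two principal cases.

(*a*) *Every* bounded Donsker class is preserved if the region where $N/t$ is large receives a mass which is small compared with $t^{1/2}$. No entropy condition is imposed, and there is no bound on the individual $p_i$. There is also a version for unbounded classes, which covers weighted metrics.

(*b*) For Kolmogorov's statistic, and for all Vapnik–Chervonenkis classes, a much weaker series condition suffices. It leads to an integral test: for $\psi$ positive and non-decreasing, a bound on $\int (N/t)\,\psi(N/t)\,dP$ guarantees asymptotic equicontinuity for all sampling rules if and only if $\int^\infty dx/\{x\psi(x)\}<\infty$. In particular, the average sampling law may converge to the uniform law in relative entropy, and the finite-dimensional laws to those of the tied-down Wiener process, while Kolmogorov's statistic tends to infinity.

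Both conditions are exact in the following sense. Let $P$ be uniform, and prescribe non-randomly the distribution of $N$ as a function on $[0,1]$. Then the condition is necessary and sufficient for all sampling rules with that distribution to behave well on all the classes concerned.

The proof in (18) places the sample inside a Poisson process in the plane. Here we show that each horizontal slice of the region under the graph of $N$ contributes to $M$ a constant multiple of a conditional expectation of a centred Poisson process. This representation combines the exponential clocks of Popov and Teixeira (17) with the conditioning used by Le Cam (11) for independent summands.

**2. *The main theorems.*** Let $P$ be a probability measure on a standard Borel space $\mathcal X$. Adjoin a point $\partial$, meaning 'no observation', at which all functions vanish. A *design* is a sequence $\{X_i\}$ in $\mathcal X\cup\{\partial\}$, adapted to a filtration $\{\mathcal A_i\}$ and equal to $\partial$ after some non-random stage, such that
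$$P_i(A)=\Pr[X_i\in A\mid\mathcal A_{i-1}]=\int_Ap_i\,dP\qquad(A\subset\mathcal X).$$
We take $p_i(\omega,x)$ to be finite and *predictable*, that is, jointly measurable with respect to $\mathcal A_{i-1}$ and the Borel sets. Put
$$N^{(n)}=\sum_{i\le n}p_i,\qquad M^{(n)}f=\sum_{i\le n}\{f(X_i)-P_if\},\tag{2·1}$$
and write $N$ and $M$ for their final values. All classes of functions will be countable. For a class $\mathcal F$, let $\|\cdot\|_{\mathcal F}$ be the supremum norm, and set
$$\|M\|^*_{\mathcal F}=\max_n\|M^{(n)}\|_{\mathcal F},\qquad\mathcal F_\delta=\{f-g:\ f,g\in\mathcal F,\ \|f-g\|_2\le\delta\},$$
where $\|\cdot\|_q$ is the norm of $L^q(P)$.

We consider a family of designs indexed by $t\to\infty$. We write $N_t$ and $M_t$, but suppress $t$ in $X_i$, $P_i$ and $p_i$. The family is *equicontinuous on* $\mathcal F$ if
$$\lim_{\delta\to0}\limsup_{t\to\infty}\Pr[\|M_t\|^*_{\mathcal F_\delta}>\epsilon t^{1/2}]=0\quad\text{for all }\epsilon>0.\tag{2·2}$$

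Let $S_n=\sum_{j\le n}(\delta_{Y_j}-P)$, where the $Y_j$ are independent with law $P$. By a *Donsker class* we mean a class $\mathcal F\subset L^2(P)$ with $\sup|Pf|<\infty$ for which $n^{-1/2}S_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit. Such a class is totally bounded in $L^2(P)$, has an integrable envelope, and satisfies
$$\lim_{\delta\to0}\limsup_{n\to\infty}n^{-1/2}E\|S_n\|_{\mathcal F_\delta}=0\tag{2·3}$$
((22), §2·3).

By a *VC class* we mean a class of functions bounded by 1 such that, for every probability measure $Q$ and $0<\delta\le1$, it contains a $\delta$-net in $L^2(Q)$ with at most $(A/\delta)^v$ members. Vapnik–Chervonenkis classes of sets are examples. One of them is the class $\mathcal I$ of intervals $[0,u]\subset[0,1]$ with $u$ rational, which gives Kolmogorov's statistic. A VC class is Donsker, and by the inequality of Giné and Guillou (7),
$$E\|S_n\|_{\mathcal F_\delta}\le C\{\delta\,(n\log(2/\delta))^{1/2}+\log(2/\delta)\}\qquad(0<\delta\le1).\tag{2·4}$$
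The letter $C$ will denote constants depending only on $A$ and $v$.

THEOREM 2·1. (i) *Let $\mathcal F$ be a Donsker class with envelope $F$. Suppose that $\int FN_t\,dP<\infty$ a.s. and that*
$$\lim_{K\to\infty}\limsup_{t\to\infty}\Pr\Big[\int_{\{N_t>Kt\}}FN_t\,dP>\epsilon t^{1/2}\Big]=0\quad\text{for all }\epsilon>0.\tag{2·5}$$
*Then the designs are equicontinuous on $\mathcal F$.*

(ii) *Let $P$ be uniform on $[0,1]$. If the functions $N_t$ are non-random and* (2·5) *fails for $F=1$, then there is a Donsker class of sets, depending only on these functions, on which the designs are not equicontinuous.*

Condition (2·5) holds for every $F$ if $\sup_xN_t(x)=O_p(t)$. To state the second theorem, put
$$r_k=2^{2^k},\qquad b_{t,k}=\int_{\{r_k<N_t/t\le r_{k+1}\}}N_t\,dP,\qquad\gamma_k(b)=\min\{b,(2^kb)^{1/2}\},$$
and let $\Gamma_{t,K}=\sum_{k\ge K}\gamma_k(b_{t,k})$. For bounded classes, (2·5) is a condition on the larger series $\sum_{k\ge K}b_{t,k}$.

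THEOREM 2·2. (i) *Suppose that $\int N_t\,dP=O_p(t)$ and that*
$$\lim_{K\to\infty}\limsup_{t\to\infty}\Pr[\Gamma_{t,K}>\epsilon t^{1/2}]=0\quad\text{for all }\epsilon>0.\tag{2·6}$$
*Then the designs are equicontinuous on every VC class.*

(ii) *Let $P$ be uniform on $[0,1]$. Let $h_t\ge0$ be non-random integrable functions with $\int h_t\,dP=O(t)$ which violate* (2·6) *when put in place of $N_t$. Then there are designs, not equicontinuous on $\mathcal I$, for which every realization of $N_t$ has the same distribution under $P$ as $h_t$.*

In both converses the failure occurs already at the final stage of the design.

THEOREM 2·3. *Let the designs and $\mathcal F$ satisfy the hypotheses of Theorem* 2·1(i)*, or let $\mathcal F$ be a VC class and the designs satisfy those of Theorem* 2·2(i).

(i) *Let $s_t$ be non-random stages. Suppose that, for every bounded measurable $f$,*
$$t^{-1}\sum_{i\le s_t}\{P_if^2-(P_if)^2\}\xrightarrow{p}\sigma^2(f),\tag{2·7}$$
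*where $\sigma^2(f)$ is a constant. Let $\nu_t$ be any random stages with $(\nu_t-s_t)/t\xrightarrow{p}0$. Then $t^{-1/2}M_t^{(\nu_t)}$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centred Gaussian process. Its variance at a linear combination $f$ of members of $\mathcal F$ is $\lim_j\sigma^2(f1_{\{|f|\le j\}})$.*

(ii) *In place of* (2·7)*, suppose that $t^{-1}\int_AN_t\,dP\xrightarrow{p}P(A)$ for every Borel set $A$. Let the $\zeta_i$ be independent fair coins with values $0$ and $1$, independent of the design, and put $\tilde M_t=\sum_i(\delta_{X_i}-2\zeta_iP_i)$. Then $t^{-1/2}\tilde M_t$ converges weakly in $\ell^\infty(\mathcal F)$ to the centred Gaussian process with covariance $P(fg)$.*

If $s_t=[t]$ and $\sum_{i\le t}\|p_i-1\|_1=o_p(t)$, then $\sigma^2(f)=Pf^2-(Pf)^2$, and the limit in (i) is the one for fixed sample sizes. Pyke's theorem is the case $\mathcal F=\mathcal I$ with $p_i=1$ for $i\le2t$. Weighted metrics correspond to the classes $\{(1_{[0,u]}-u)/q(u)\}$, which are Donsker for the weights $q(u)=[u(1-u)]^{1/2-\delta}$ proposed in (18); see (16).

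Part (ii) has hypotheses on $N_t$ alone, and its limit does not depend on the design. For uniform $P$, it shows that $t^{-1/2}\sup_u|\tilde M_t[0,u]-u\tilde M_t[0,1]|$ has Kolmogorov's limit law.

The next two corollaries say in what sense $N_t/t$ should be close to 1.

COROLLARY 2·1. *Let $1<q<\infty$. If $\|N_t/t-1\|_q=O_p(t^{-1/(2q)})$, the designs are equicontinuous on every uniformly bounded Donsker class. For uniform $P$, this becomes false if the rate is multiplied by any $a_t\to\infty$.*

COROLLARY 2·2. *Let $\psi$ be positive and non-decreasing on $[0,\infty)$, and put $\Psi(x)=x\psi(x)$.*

(i) *If $\int_1^\infty dx/\Psi(x)<\infty$ and $\int\Psi(N_t/t)\,dP=O_p(1)$, the hypotheses of Theorem* 2·2(i) *hold.*

(ii) *If $\int_1^\infty dx/\Psi(x)=\infty$ and $P$ is uniform, there are designs with exactly $t$ observations, for integral $t$, such that*
$$\sum_{i\le t}\|p_i-1\|_1=o(t),\qquad\int_{\{N_t>t\}}\Psi(N_t/t)\,dP\to0,\qquad t^{-1/2}\|M_t\|_{\mathcal I}\xrightarrow{p}\infty.$$

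The assertion about relative entropy in §1 is the case $\psi(x)=\log(e+x)$. The last corollary requires no mixing condition.

COROLLARY 2·3. *Let $\{X_i:i\in\mathbb Z\}$ be stationary and ergodic with marginal law $P$. Suppose that the law $P_i$ of $X_i$ given the past has a $P$-density $p_i$, and that $E\{\log^+p_1(X_1)\}^{1+\epsilon}<\infty$ for some $\epsilon>0$. Then $n^{-1/2}\sum_{i=1}^n(\delta_{X_i}-P_i)$ converges weakly to a Gaussian process over every VC class.*

**3. *A Poisson representation.*** Fix a design. A *weight* is a sequence $w=\{w_i(\omega,x)\}$ of predictable functions with values in $[0,1]$. Its *load* is the function $\sum_iw_ip_i$, and its *mass* is $|w|=\sum_iP_iw_i$. Put
$$M^{(n)}[w]f=\sum_{i\le n}\{w_i(X_i)f(X_i)-P_i(w_if)\}.$$
Let $\Pi_T$ denote a Poisson process on $\mathcal X$ with mean measure $TP$, and let $c=1-e^{-1}$.

LEMMA 3·1. *Suppose that the load of $w$ never exceeds the constant $T$. Then on an enlarged probability space there is a Poisson process $\Pi_T$ such that, for every $n$ and every $f\in L^1(P)$,*
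$$c\,M^{(n)}[w]f=E[\Pi_Tf-TPf\mid\mathcal A_n]\quad\text{a.s.}\tag{3·1}$$

*Proof.* Let $\xi_i$ be standard exponential and $U_i$ uniform on $(0,1)$, all independent of one another and of $\mathcal A=\bigvee_i\mathcal A_i$. Let $\eta_i$ be the indicator of the event $[\xi_i\le1,\ U_i\le w_i(X_i)]$, and let $\tau_i=\min(\xi_i,1)$. Define random measures on $\mathcal X$ by
$$\Pi'f=\sum_i\eta_if(X_i),\qquad\Lambda f=\sum_i\tau_iP_i(w_if).$$
Since $\tau_i\le1$, the measure $TP-\Lambda$ is non-negative. Given everything so far, let $\Pi''$ be a Poisson process with this mean measure, and put $\Pi_T=\Pi'+\Pi''$.

To identify the law of $\Pi_T$, take a bounded $g\ge0$ and write $a_i=P_i\{w_i(1-e^{-g})\}$. Given $\mathcal A_{i-1}$ and the auxiliary variables with indices less than $i$, the expectation of $\exp\{-\eta_ig(X_i)+\tau_ia_i\}$ is
$$\int_0^1(1-a_i)e^{a_is}e^{-s}\,ds+e^{a_i}e^{-1}=1.$$
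Conditioning successively on the stages gives $E\exp\{-\Pi'g+\Lambda(1-e^{-g})\}=1$. Therefore
$$E\exp(-\Pi_Tg)=E\exp\{-\Pi'g-(TP-\Lambda)(1-e^{-g})\}=\exp\{-TP(1-e^{-g})\},$$
which is the Laplace functional of the required Poisson process.

Finally, $E[\eta_i\mid\mathcal A]=c\,w_i(X_i)$ and $E\tau_i=c$. Averaging first over $\Pi''$, we find
$$E[\Pi_Tf-TPf\mid\mathcal A]=E[\Pi'f-\Lambda f\mid\mathcal A]=c\,M[w]f.$$
All terms are integrable, because $\sum_iP_i(w_i|f|)\le TP|f|$. Since $M^{(n)}[w]f$ is a martingale, (3·1) follows. ∎

Write $\phi(T,\mathcal G)=E\|\Pi_T-TP\|_{\mathcal G}$. When the load is at most $T$, Jensen's and Doob's inequalities give
$$E\|M[w]\|_{\mathcal G}\le\frac{\phi(T,\mathcal G)}{c},\qquad\Pr[\|M[w]\|^*_{\mathcal G}>x]\le\frac{\phi(T,\mathcal G)}{cx}.\tag{3·2}$$
The measure $\Pi_T-TP$ has the law of $S_\kappa+(\kappa-T)P$, where $\kappa$ is an independent Poisson variable with mean $T$. Also $E\|S_n\|_{\mathcal G}$ is non-decreasing and subadditive in $n$. Hence
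$$\phi(T,\mathcal G)\le2E\|S_{\lceil T\rceil}\|_{\mathcal G}+T^{1/2}\sup_{g\in\mathcal G}|Pg|.\tag{3·3}$$

We shall also need a crude bound, valid for any weight. If $\mathcal G$ has envelope $G$, then
$$\Pr[\|M[w]\|^*_{\mathcal G}>x]\le2y/x+\Pr\Big[\sum_iP_i(w_iG)>y\Big]\qquad(x,y>0).\tag{3·4}$$
To see this, replace $w_n$ by zero whenever the predictable sum $\sum_{i\le n}P_i(w_iG)$ exceeds $y$. For the altered weight, $\sum_i\{w_i(X_i)G(X_i)+P_i(w_iG)\}$ dominates the maximum and has mean at most $2y$.

An arbitrary design is reduced to weights of bounded load as follows. For $0\le a<b\le\infty$, define the *slice* $w^{a,b}$ by
$$w_i^{a,b}(x)=\frac{\text{length of }[N^{(i-1)}(x),N^{(i)}(x)]\cap[a,b]}{p_i(x)},\qquad 0/0=0.\tag{3·5}$$
This is a weight, although the final value $N(x)$ is not known in advance. Its load is $(\min(N,b)-a)^+$. Adjacent slices add, and $M[w^{0,\infty}]=M$ a.s., because $X_i$ a.s. avoids the zeros of $p_i$.

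By (3·2), (3·3) and (2·3), for any family of designs, any Donsker class $\mathcal F$ and any fixed $K$,
$$\lim_{\delta\to0}\limsup_{t\to\infty}\Pr[\|M_t[w^{0,Kt}]\|^*_{\mathcal F_\delta}>\epsilon t^{1/2}]=0.\tag{3·6}$$
Equicontinuity can therefore fail only through the upper slices.

**4. *Proof of Theorem 2·1.*** (i) The load of $w^{Kt,\infty}$ is at most $N_t1_{\{N_t>Kt\}}$. Apply (3·4) with $x=\epsilon t^{1/2}$ and $y=\eta x$, and let $t\to\infty$, $K\to\infty$ and $\eta\to0$ in that order. For any class $\mathcal G$ dominated by a constant multiple of $F$, (2·5) gives
$$\lim_{K\to\infty}\limsup_{t\to\infty}\Pr[\|M_t[w^{Kt,\infty}]\|^*_{\mathcal G}>\epsilon t^{1/2}]=0.\tag{4·1}$$
Taking $\mathcal G=\mathcal F$ and using (3·6), we obtain (2·2).

(ii) We first estimate $S_m$ on certain finite classes. Let a set $A$ of measure $p>0$ be divided into $D$ cells of equal measure. Let $\mathcal C$ consist of all unions of at most $s$ cells, including the empty set. We claim that if $D\ge16s^4$, then
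$$E\|S_m\|_{\mathcal C}\le3(msp)^{1/2}\quad\text{for all }m.\tag{4·2}$$
If $mp\le s$, the left side is at most $2mp\le2(msp)^{1/2}$. In the other cases we use $\|S_m\|_{\mathcal C}\le s\max_I|S_m(I)|$, the maximum being over the cells.

Suppose that $s<mp\le D^{1/2}$, and let $n_I$ be the number of observations in the cell $I$. Then
$$E\max_In_I\le1+\Big\{E\sum_In_I(n_I-1)\Big\}^{1/2}\le2,$$
and $mP(I)\le1$. The left side of (4·2) is therefore at most $3s\le3(msp)^{1/2}$.

If $mp>D^{1/2}$, then
$$\sum_IE|S_m(I)|^4\le mp+3m^2p^2/D\le4m^2p^2D^{-1/2}\le(mp/s)^2,$$
and the left side is at most $(msp)^{1/2}$. This proves the claim.

Since (2·5) fails, there are $\epsilon>0$ and $t_j\to\infty$ such that $N_{t_j}$ has integral at least $\epsilon t_j^{1/2}$ over $\{N_{t_j}>4^jt_j\}$. Put $s_j=[\tfrac12\epsilon t_j^{1/2}]$, which we may assume positive. Choose a subset $A_j$ of that set over which the integral is exactly $2s_j$. Then
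$$s_jP(A_j)\le2s_j^2/(4^jt_j)\le\epsilon^24^{-j}.$$
Form $\mathcal C_j$ from $A_j$ and $s_j$ as above. Take the number of cells so large that (4·2) holds and that $\int_BN_{t_j}\,dP\le1$ for all $B\in\mathcal C_j$.

By (4·2), $\sup_m m^{-1/2}E\|S_m\|_{\mathcal C_j}\le3\epsilon2^{-j}$. These bounds are summable, so the empirical process on $\bigcup_j\mathcal C_j$ is approximated in mean, uniformly in $m$, by processes with finitely many non-zero coordinates. The union is therefore a Donsker class.

In the design with index $t_j$, the number of observations in $A_j$ is $2s_j+M_{t_j}(A_j)$, and $E\{M_{t_j}(A_j)\}^2\le2s_j$. With probability at least $1-2/s_j$, this number is at least $s_j$. Some $B\in\mathcal C_j$ then contains at least $s_j$ observations, so that $M_{t_j}(B)\ge s_j-1$. Since $s_j\sim\tfrac12\epsilon t_j^{1/2}$ and $P(B)\le P(A_j)\to0$, (2·2) fails. ∎

**5. *Proof of Theorem 2·2.*** On a VC class, a large load costs only a logarithmic factor if the mass is controlled.

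LEMMA 5·1. *Let $\mathcal F$ be a VC class, and let $m>0$ and $R\ge2$ be constants. If $w$ has mass at most $m$ and load at most $Rm$, then*
$$E\|M[w]\|_{\mathcal F}\le C(m\log R)^{1/2}\Pr[|w|>0].$$

*Proof.* Let $\tau$ be the first stage with $P_iw_i>0$. The earlier stages contribute nothing. Since $[\tau=i]\in\mathcal A_{i-1}$, conditioning on this event leaves a design, starting at stage $i$, with the same conditional laws. It is therefore enough to prove the bound without its last factor.

We always have $E\|M[w]\|_{\mathcal F}\le2E|w|$, and this settles the case $m\le\log R$. Otherwise put $\delta=R^{-1/2}$, and choose a $\delta$-net $\mathcal G\subset\mathcal F$ in $L^2(P)$ with $\log(2\,\#\mathcal G)\le C\log R$. Then
$$\|M[w]\|_{\mathcal F}\le\|M[w]\|_{\mathcal G}+\|M[w]\|_{\mathcal F_\delta}.$$
By (3·2), (3·3) and (2·4), the last term has mean at most
$$C\{\delta(Rm\log R)^{1/2}+\log R\}\le C(m\log R)^{1/2}.$$
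For $g\in\mathcal G$ and $|\lambda|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$, applied at each stage, gives $E\exp(\lambda M[w]g)\le\exp(\lambda^2m)$. Hence, for $0<\lambda\le1$,
$$E\|M[w]\|_{\mathcal G}\le\lambda^{-1}\log(2\,\#\mathcal G)+\lambda m.$$
The choice $\lambda=(m^{-1}\log R)^{1/2}$ completes the proof. ∎

*Proof of part* (i). Fix $t$. Let $w^k$ be the slice between $tr_k$ and $tr_{k+1}$, and let $m_k$ be its mass. We shall show that
$$E\|M[w^k]\|_{\mathcal F}\le CE\gamma_k(m_k)+C(2^kt/r_k)^{1/2}.\tag{5·1}$$

Let $\mu_n=\sum_{i\le n}P_iw^k_i$. To an interval $[a,b]$ associate the weight obtained by multiplying $w_i^k$ by the proportion of $[\mu_{i-1},\mu_i]$ which lies in $[a,b]$ (zero if $\mu_i=\mu_{i-1}$). Its mass is at most $b-a$, and is zero unless $m_k>a$.

Put $u=\max(2^k,t/r_k)$, and split $w^k$ by means of the intervals $[0,u]$ and $[2^ju,2^{j+1}u]$, $j\ge0$. Each part has load at most $tr_k^2\le r_k^3u$, so Lemma 5·1 applies with $R=r_k^3$.

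If $u=t/r_k$, the lemma bounds the contribution of the first part by $C(2^kt/r_k)^{1/2}$. If $u=2^k$, that contribution is at most $2E\min(m_k,2^k)\le2E\gamma_k(m_k)$. The remaining parts contribute at most
$$C\sum_{j\ge0}(2^k2^ju)^{1/2}\Pr[m_k>2^ju]\le CE[(2^km_k)^{1/2};\ m_k>2^k]\le CE\gamma_k(m_k).$$
This proves (5·1).

Now put
$$V_K=\sum_{k\ge K}\gamma_k(m_k),\qquad\theta_K=\sum_{k\ge K}(2^k/r_k)^{1/2},$$
and note that $\theta_K\to0$. The value of $V_K$ computed from the first $n$ stages is predictable and non-decreasing in $n$. Discard the first stage at which it exceeds $y$, and all later stages. The resulting design has $V_K\le y$, and it coincides with the original design on $[V_K\le y]$. Sum (5·1) for the stopped design and apply Doob's inequality. For the original design this gives
$$\Pr[\|M[w^{tr_K,\infty}]\|^*_{\mathcal F}>x]\le C(y+\theta_Kt^{1/2})/x+\Pr[V_K>y].\tag{5·2}$$

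On the set where $N_t>tr_{k+2}$, the load of $w^k$ is at most $N_t/r_{k+1}$. Thus
$$m_k\le b_{t,k}+b_{t,k+1}+r_{k+1}^{-1}\int N_t\,dP.$$
The function $\gamma_k$ is increasing and subadditive, and $\gamma_k\le\gamma_{k+1}$. It follows that
$$V_K\le2\Gamma_{t,K}+\theta_K\Big(\int N_t\,dP\Big)^{1/2}.\tag{5·3}$$
Take $x=\epsilon t^{1/2}$ and $y=\eta x$ in (5·2), and let $t\to\infty$, $K\to\infty$ and $\eta\to0$. By (5·3) and (2·6), the right side tends to zero. Together with (3·6), this proves equicontinuity. ∎

Observe that $V_K$ is a monotone functional of $N_t$. Hence the proof, like that of Theorem 2·1(i), also applies to any designs whose local sample sizes are at most $N_t$.

For the converse we use bisection, with repeated sampling at each step. This device is familiar from lower bounds in on-line learning ((13), (3), (8)). Here it must be fitted to a prescribed local sample size.

LEMMA 5·2. *Let $P$ be uniform, let $h\ge0$ with $\int h\,dP\le at$, and let $K\ge2$ be so large that $\ell=a\sum_{k\ge K}r_k^{-1/2}\le1$. Define $b_k$ and $\Gamma=\sum_{k\ge K}\gamma_k(b_k)$ with $h$ in place of $N_t$. There is a design whose local sample size is always a rearrangement of $h$, and a random rational $U\in[0,\ell]$, such that $M[0,U]=Z+Z'$ with the following properties.*

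(*a*) *$Z\ge0$ is determined by a first phase of at most $\sum_{k\ge K}b_k$ stages, and*
$$EZ\ge(\Gamma-2)/100,\qquad(EZ^2)^{1/2}\le\tfrac72EZ,\qquad\operatorname{var}Z\le at.$$

(*b*) *Given the first phase, the remaining stages are independent with a common law, and $Z'$ is a centred binomial variable with variance at most $at$.*

*If $\int h\,dP$ is an integer, the design has that many stages and each yields an observation.*

*Proof.* We may take $h$ to be non-decreasing. Call $\int_Ih\,dP$ the mass of an interval $I$. Let $x_k=\inf\{x:h(x)>tr_k\}$, with $\inf\emptyset=1$. Then $[x_k,x_{k+1})$ has mass $b_k$, and $1-x_k\le a/r_k$.

Starting from $x_K$, mark off as many consecutive intervals of unit mass as possible. Let $n_k$ of them have their left end-points in $[x_k,x_{k+1})$, and say that these have level $k$.

If $n_k\ge1$, then $b_k\le n_k+2\le3n_k$. A maximal run of levels with $n_k=0$ has total mass at most 2. The number of such runs is at most $1+\#\{k:n_k\ge1\}$, and $\gamma_k(n_k)\ge1$ when $n_k\ge1$. Hence
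$$\Gamma\le5\sum_k\gamma_k(n_k)+2.$$

When $n_k\ge1$, merge the intervals of level $k$ into $q_k=\min(n_k,2^{k-2})$ intervals, each of mass at least $[n_k/q_k]\ge n_k/(2q_k)$. Let $I_1,\ldots,I_d$ be all the merged intervals from left to right, and let the integers $z_1,\ldots,z_d$ be their masses. Then
$$\sum_jz_j^{1/2}\ge\sum_k(n_kq_k/2)^{1/2}\ge8^{-1/2}\sum_k\gamma_k(n_k)\ge\frac{\Gamma-2}{5\sqrt8}.\tag{5·4}$$
If $I_j$ has level $k$, then $I_j\subset[x_k,1]$ and $j\le2^{k-1}$, so that $2^j\le r_k^{1/2}$. Writing $|I|$ for length, we obtain
$$\sum_j2^j|I_j|\le\sum_{k\ge K}r_k^{1/2}\,a/r_k=\ell.\tag{5·5}$$

The first phase has $d$ steps and starts with $J_1=[0,\ell]$. At step $j$, cut $I_j$ into two intervals of equal mass. Divide $J_j$ into four consecutive intervals
$$J^-,\quad I'_j,\quad J^+,\quad I''_j,$$
where $I'_j$ and $I''_j$ are translates of the two parts of $I_j$, and $|J^-|=|J^+|$. Translate the corresponding parts of $h$ with them, normalize to a probability density, and draw $z_j$ independent observations from it. Let $Z_j$ be the number which fall in $I'_j$, minus $z_j/2$. Put $J_{j+1}=J^+$ if $Z_j>0$, and $J_{j+1}=J^-$ otherwise. There is always room for this construction, because by (5·5)
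$$2^j|J_{j+1}|=\ell-\sum_{i\le j}2^{i-1}|I_i|>0.$$

Choose a rational $U$ in the interior of $J_{d+1}$. The interval $[0,U]$ misses every $I''_j$. It contains $I'_j$ if $Z_j>0$ and misses it otherwise. The first phase therefore contributes $Z=\sum_jZ_j^+$ to $M[0,U]$.

The $Z_j$ are independent, and $2Z_j$ is a sum of $z_j$ random signs. Comparison of its second and fourth moments gives $E|2Z_j|\ge(z_j/3)^{1/2}$. Thus
$$EZ_j^+\ge z_j^{1/2}/7,\qquad E(Z_j^+)^2\le z_j/4.$$
Now (*a*) follows from (5·4), Minkowski's inequality and independence.

The complement of the intervals $I'_j$, $I''_j$ has the same length as the complement of the $I_j$. Carry the unused part of $h$ onto it by piecewise translation, and call the result $h'$. Complete the design with $s=\lceil\int h'\,dP\rceil$ conditionally independent stages of density $h'/s$. The local sample size is then a rearrangement of $h$, and the remaining assertions are immediate. ∎

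*Proof of part* (ii). There are $\epsilon>0$, $K_j\to\infty$ and $t_j\to\infty$ with $\Gamma_{t_j,K_j}>\epsilon t_j^{1/2}$. For these indices use the designs of Lemma 5·2. For other values of $t$, use any design with $N_t=h_t$.

The Paley–Zygmund inequality gives $\Pr[Z\ge\tfrac12EZ]\ge1/49$. A binomial law has a median within 1 of its mean, so $Z'\ge-1$ with conditional probability at least $\tfrac12$. Consequently
$$\Pr\big[M_{t_j}[0,U]\ge(\epsilon t_j^{1/2}-2)/200-1\big]\ge1/98.$$
Since $U\le\ell$ and $\ell\to0$ as $j\to\infty$, (2·2) fails on $\mathcal I$. ∎

**6. *The limit theorem and the corollaries.***

*Proof of Theorem* 2·3. The class $\mathcal F$ is totally bounded in $L^2(P)$. It therefore suffices to prove asymptotic equicontinuity and convergence of the finite-dimensional laws ((22), §1·5).

(i) Equicontinuity holds at the stage $\nu_t$ because (2·2) contains a maximum over all stages.

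Let $f$ be bounded. By (2·7) and the martingale central limit theorem ((9), chapter 3), $t^{-1/2}M_t^{(s_t)}f$ is asymptotically normal with mean zero and variance $\sigma^2(f)$. Doob's inequality, applied from the left end of the range of $n$, gives
$$\limsup_{t\to\infty}\Pr\Big[\max_{|n-s_t|\le\eta t}|M_t^{(n)}f-M_t^{(s_t)}f|>\epsilon t^{1/2}\Big]\le8\eta\,\epsilon^{-2}\sup f^2.$$
Since $\eta$ is arbitrary, $s_t$ may be replaced by $\nu_t$. This settles the case of bounded classes.

In the setting of Theorem 2·1(i), let $f$ be a linear combination of members of $\mathcal F$, and put $g_j=f1_{\{|f|>j\}}$. We have $\phi(T,\{g_j\})\le T^{1/2}\|g_j\|_2$. Applying (3·2) to the lower slice and (4·1) to the upper slice, we obtain
$$\lim_{j\to\infty}\limsup_{t\to\infty}\Pr\big[\max_n|M_t^{(n)}g_j|>\epsilon t^{1/2}\big]=0.\tag{6·1}$$
The normal limit laws for the bounded functions $f-g_j$ therefore form a Cauchy sequence in Lévy's metric. Their limit is a centred normal law, and by (6·1) it is the limit law of $t^{-1/2}M_t^{(\nu_t)}f$. The Cramér–Wold device completes the proof.

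(ii) Replace $X_i$ by $\partial$ when $\zeta_i=0$. According as $\zeta_i$ is revealed together with $X_i$ or one stage earlier, we obtain two designs, with compensated measures
$$M'=\sum_i(\zeta_i\delta_{X_i}-\tfrac12P_i),\qquad M''=\sum_i\zeta_i(\delta_{X_i}-P_i).$$
Both have local sample size at most $N_t$. Hence both are equicontinuous, and both satisfy (6·1). The same is then true of $\tilde M_t=M_t-2M'+2M''$.

For bounded $f$, the martingale differences $f(X_i)-2\zeta_iP_if$ have conditional variances $P_if^2$. Their sum is $\int f^2N_t\,dP$, which equals $tPf^2+o_p(t)$ by uniform approximation of $f^2$ with simple functions. The argument now ends as in (i). ∎

*Proof of Corollary* 2·1. For $x\ge K\ge2$ we have $x\le2^qK^{1-q}(x-1)^q$. Hence
$$\int_{\{N_t>Kt\}}N_t\,dP\le2^qK^{1-q}\,t\,\|N_t/t-1\|_q^q,$$
which gives (2·5) for bounded $F$.

For the converse, let $K_t=a_t^{q/(q-1)}$. Let $N_t$ equal $(1+K_t)t$ on an interval of length $K_t^{-1}t^{-1/2}$, and $t$ elsewhere. Then $\|N_t/t-1\|_q=a_tt^{-1/(2q)}$, and Theorem 2·1(ii) applies. ∎

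*Proof of Corollary* 2·2. The integral of $1/x$ from $r_k$ to $r_{k+1}$ is $2^k\log2$. Since $\psi$ is monotone, $\int_1^\infty dx/\Psi(x)$ and $\sum_k2^k/\psi(r_k)$ converge or diverge together.

(i) We have $\psi(0)\int N_t\,dP\le t\int\Psi(N_t/t)\,dP=O_p(t)$. By Schwarz's inequality,
$$\Gamma_{t,K}^2\le\Big(\sum_{k\ge K}\frac{2^k}{\psi(r_k)}\Big)\sum_{k\ge K}b_{t,k}\psi(r_k)\le\Big(\sum_{k\ge K}\frac{2^k}{\psi(r_k)}\Big)\,t\int\Psi(N_t/t)\,dP.$$
This gives (2·6).

(ii) Put $e_k=2^k/\psi(r_{k+1})$, so that $\sum e_k=\infty$. Given a large $K$, choose $K'$ with $H=\sum_{k=K}^{K'}e_k\ge K^3$. For $K\le k\le K'$, put $\beta_k=e_k/\{KH\psi(r_{k+1})\}$. Then
$$\sum_k\beta_k\psi(r_{k+1})=\frac1K,\qquad\sum_k\beta_k\le\frac1{K\psi(0)},\qquad\sum_k(2^k\beta_k)^{1/2}=(H/K)^{1/2}\ge K.$$
Let $h$ take the values $tr_{k+1}$ on disjoint sets of measures $\beta_k/r_{k+1}$. Elsewhere give it the constant value, at most $t$, which makes $\int h\,dP=t$. Then $b_k=\beta_kt$, so that $\Gamma\ge Kt^{1/2}$ for all large $t$. Let $K=K(t)$ tend to infinity slowly enough for this inequality to hold, and use the design of Lemma 5·2 with $a=1$.

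The integral of $\Psi(N_t/t)$ over $\{N_t>t\}$ is $1/K$, which tends to zero. Also $t^{-1/2}EZ\to\infty$, while $Z$ and $Z'$ have variances at most $t$. Hence $t^{-1/2}M_t[0,U]\xrightarrow{p}\infty$.

Finally, the first phase has $o(t)$ stages, and $\|N_t-t\|_1\le2t\sum_k\beta_k=o(t)$. If the second phase has $s$ stages with common density $p$, then $\|N_t-sp\|_1=t-s=o(t)$. It follows that $s\|p-1\|_1=o(t)$, and so $\sum_{i\le t}\|p_i-1\|_1=o(t)$. ∎

*Proof of Corollary* 2·3. Use the first $n$ observations as the design with index $n$. The function $\Psi(x)=x\{\log(e+x)\}^{1+\epsilon}$ is convex, and therefore
$$E\int\Psi(N_n/n)\,dP\le E\int\Psi(p_1)\,dP=E\{\log(e+p_1(X_1))\}^{1+\epsilon}<\infty.$$
Corollary 2·2(i) applies, and the ergodic theorem gives (2·7) with $s_n=n$. The result follows from Theorem 2·3(i). ∎

*Remark.* Lemma 3·1 is not asymptotic. By Jensen's inequality, any bound on a convex functional of the centred Poisson process, such as an exponential moment of its supremum, passes to $cM$ for every design with $N\le T$. The constant $c$ cannot be increased. Indeed, take one uniform observation, $T=1$, and for $\mathcal G$ the cells of an increasingly fine equal partition; then $E\|M\|_{\mathcal G}\to1$ and $\phi(1,\mathcal G)\to1-e^{-1}$.

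The converses proved here concern local sample sizes with a prescribed non-random distribution. They do not say that every individual design which violates (2·5) or (2·6) behaves badly. We have also not determined whether (2·6) suffices for all bounded classes of functions which are Donsker uniformly in the underlying law. For classes of sets it does, since these are the Vapnik–Chervonenkis classes.
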